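# Which Graphs Carry Potentials? An Exact Test for Saturated Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphical operations of Shachter [1991] derive the same independence statements as the graphoid axioms. Started from a list of statements, they also prove that the distribution is a product of potentials on the cliques of every graph drawn. This paper determines all of the factorizations that are forced when each input statement mentions every variable, as happens when the input graphs share one node set. The variables take any finite number of values, and zero probabilities are allowed. A factorization is forced exactly when the database chase succeeds and a certain linear system, of size polynomial in the numbers of variables and factors, has no solution. Neither condition implies the other, and the graphical operations miss some forced factorizations.

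## 1. INTRODUCTION

Shachter [1991] showed that node deletion and graph combination, applied to multiple undirected graphs, are equivalent to the graphoid axioms. His system omits the intersection axiom, so it applies to distributions with zeros. The equivalence compares statements, but a graph is wanted for more than its separations. Probabilistic computation begins with potentials on its cliques, and when there are zeros, valid separations do not guarantee that potentials exist [Moussouris, 1974].

This article asks which graphs are forced to carry potentials. Every graph that the operations draw from a list of statements does so, but there are others. The main result is an exact test for saturated input statements, those that mention every element. In this case the graphoid axioms already find every implied statement [Gyssens et al., 2014]. The test has one part for the pattern of zeros and another for the positive probabilities. The first part is the familiar chase. The second is a linear system, and for a cycle it asks whether the cycle is a boundary in the complex of the proposed factors.

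Earlier work settles special cases. Strictly positive distributions are covered by Hammersley and Clifford [1971]. With zeros, the separations of a graph force potentials on that same graph exactly when it is chordal [Lauritzen, 1996; Geiger et al., 2006]. Geiger et al. also describe which individual distributions factor, and there are positive results for restricted supports [Chandgotia, 2017; Kahle and Sullivant, 2024]. Product formulas in marginals have been derived from independence statements by Studený [2005]. Probabilistic and database implication agree for saturated statements and acyclic decompositions [Malvestuto, 1992; Geiger and Pearl, 1993; Wong, 1996; Wong et al., 2000]. No criterion for an arbitrary target factorization seems to have been given, and it will be seen that the agreement with databases fails there.

Section 2 fixes the notation and Section 3 shows that the graphical operations preserve potentials. Section 4 proves the test, and Section 5 extends it to graphs on a subset of the elements. Section 6 contains the examples.

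## 2. NOTATION AND BASIC CONCEPTS

Let $U$ be a finite set of **elements**. Each is a random variable with finitely many values, and the numbers of values are not fixed in advance. A **row** $x$ assigns a value to every element. Its restriction to $e\subseteq U$ is $x_e$, with marginal probability $P(x_e)$. The **support** $R$ is the set of rows of positive probability.

The statement $I(X,Z,Y)$ says that $X$ and $Y$ are independent given $Z$. It is **saturated** if $X\cup Y\cup Z=U$. The set $Z$ is disjoint from $X$ and $Y$, but $X$ and $Y$ may overlap, so deterministic elements are allowed. A saturated statement holds if and only if the following **exchange rule** does. Whenever $x,y\in R$ agree on $Z$, they also agree on $X\cap Y$, and

$$P(x)P(y)=P(x')P(y'),$$

where $x'$ and $y'$ come from $x$ and $y$ by exchanging their values on $Y$.

A **multiple undirected graph** (MUG) asserts $I(X,Z,Y)$ whenever $Z$ separates $X$ from $Y$ in one of its graphs. Every separation in a graph with node set $U$ follows from a saturated separation. Thus a MUG whose graphs all have node set $U$ amounts to a set of saturated statements. Throughout, $\Sigma$ is a set of saturated statements, and a **model** is a distribution that satisfies them.

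Let $\mathcal H$ be a nonempty family of subsets of $U$, called **clusters**. Except in Section 5 their union is $U$. The main case is the family of cliques of a graph. The distribution $P$ **factors** over $\mathcal H$ if there are nonnegative **potentials** $f_e$ such that

$$P(x)=\prod_{e\in\mathcal H}f_e(x_e)$$

for every row. It **factors on its support** if this can be achieved for the rows of $R$. The support is **closed** if it contains every row $x$ with $P(x_e)>0$ for all clusters $e$.

A distribution factors if and only if it factors on its support and its support is closed; compare Theorem 3.1 of Geiger et al. [2006]. Necessity is immediate. For sufficiency, reset $f_e(x_e)$ to zero wherever $P(x_e)=0$.

Closedness is a database question. If a nonempty set of rows has the agreement property of the exchange rule and is closed under the exchanges, then its uniform distribution is a model. Hence every model has closed support exactly when the functional and multivalued dependencies corresponding to $\Sigma$ imply the join dependency of $\mathcal H$. The chase decides this [Maier et al., 1979], and in the affirmative case we say that **the chase succeeds**.

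## 3. POTENTIALS AND THE GRAPHICAL OPERATIONS

The basic operations of Shachter [1991] each add a modified copy of a graph to the MUG. **Arc addition** inserts arcs. **Node deletion** joins the neighbors of a node and removes the node. **Graph combination** applies to a graph on $X\cup Z$ when the MUG asserts $I(X,Z,Y)$, with the three sets disjoint. It adds the nodes $Y$ and makes $Y\cup Z$ complete.

A **causal list** for a graph $G$ is an ordering $v_1,\dots,v_n$ of its nodes together with sets $Z_i\subseteq\{v_1,\dots,v_{i-1}\}$. Each $Z_i\cup\{v_i\}$ must be complete in $G$, and in every model $v_i$ must be independent of its other predecessors given $Z_i$. The conditional probabilities of $v_i$ given $Z_i$ are then potentials for the marginal on the nodes of $G$. In particular, the separations of $G$ hold.

A chordal graph whose separations hold in every model has a causal list: order it so that the earlier neighbors of each node form a complete set. This covers the two-clique graph that depicts a single statement.

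Arc addition keeps a causal list. For graph combination, append the nodes of $Y$, conditioning each on $Z$ and the earlier nodes of $Y$.

For node deletion the argument is that of arc reversal [Shachter, 1986]. Let the deleted node $h$ have neighbors $N$. If $h\notin Z_i$, keep $Z_i$. If $h\in Z_i$, replace $Z_i$ by the members of $N$ that precede $v_i$. To justify this, sum the product of the first $j$ conditional probabilities over $h$, for $j=i-1$ and $j=i$. The factors that involve $h$ contribute a function $F_j$ of the members of $N$ among $v_1,\dots,v_j$. The conditional probability of $v_i$ given its remaining predecessors is $F_i/F_{i-1}$, as required, and $N$ is complete in the new graph. We have proved the following.

**Theorem 1.** Start with chordal graphs whose separations hold in every model. Every graph obtained by arc addition, node deletion and graph combination has a causal list. In every model, the marginal on its nodes factors over its cliques.

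When potentials are the goal, a nonchordal input graph must therefore be entered through its separations. The graphs obtainable as in Theorem 1 will be called **drawable**.

## 4. A TEST FOR FORCED POTENTIALS

A nonempty set $L\subseteq U$ is **connected** if there is no statement $I(X,Z,Y)$ in $\Sigma$ such that $L$ misses $Z$ and meets both $X$ and $Y$. For a MUG, this means that $L$ induces a connected subgraph of every graph. Two connected sets **touch** if their union is connected.

If $L$ and $L'$ do not touch, then some statement of $\Sigma$ has one of them inside $X\setminus Y$ and the other inside $Y\setminus X$. They are therefore disjoint, and no connected subset of one touches a connected subset of the other.

The **blocks** of a set $e$ are the maximal connected subsets of $U\setminus e$. They form a family $\mathcal B_e$, essentially the dependency basis of $e$ [Beeri, 1980]. Distinct blocks do not touch, so each connected set that misses $e$ lies in exactly one block. The **contact graph** of two clusters $e,e'$ has vertex set $\mathcal B_e\cup\mathcal B_{e'}$, with distinct sets adjacent when they touch.

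A **balanced weighting** assigns a real number $c_e(L)$, of either sign, to each block $L$ of each cluster $e$, subject to two conditions. We put $c_e(L)=0$ when $L$ is not a block of $e$.

**Normalization:** $\sum_L c_e(L)=1$ for every cluster $e$.

**Balance:** $\sum_{L\in K}c_e(L)=\sum_{L\in K}c_{e'}(L)$ for all clusters $e,e'$ and every component $K$ of their contact graph.

This is a signed relaxation of the havens of Seymour and Thomas [1993], which select one block of each set.

**Theorem 2.** Let $\Sigma$ be a set of saturated statements over $U$, and let the clusters $\mathcal H$ cover $U$.

1. Every model factors over $\mathcal H$ on its support if and only if there is no balanced weighting.
2. Every model factors over $\mathcal H$ if and only if there is no balanced weighting and the chase succeeds.

Part 2 follows from part 1 by Section 2. Each direction of part 1 rests on a lemma.

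Fix a model $P$. For a family $\mathcal A$ of connected sets, an **$\mathcal A$-step** passes between two rows of $R$ that differ only inside one member of $\mathcal A$. Let $[x]_{\mathcal A}$ be the set of rows reachable from $x\in R$ by such steps. These classes are common parts in the sense of Gács and Körner [1973]. Define

$$\delta_{\mathcal A}(x)=\log P(x)-\log P([x]_{\mathcal A}),$$

and write $\delta_L$ when $\mathcal A=\{L\}$.

**Lemma 1.**

(a) For every $e\subseteq U$, the class $[x]_{\mathcal B_e}$ consists of the rows of $R$ that agree with $x$ on $e$.

(b) If no member of $\mathcal A$ touches a member of $\mathcal A'$, then $\delta_{\mathcal A\cup\mathcal A'}=\delta_{\mathcal A}+\delta_{\mathcal A'}$.

**Proof:**

(a) The steps do not change $x_e$. Conversely, let $x,y\in R$ differ exactly on $D\subseteq U\setminus e$, and use induction on $|D|$. If $D$ is empty or connected, at most one step is needed. Otherwise $D$ misses $Z$ and meets $X$ and $Y$ for some statement of $\Sigma$. By the exchange rule, $D$ misses $X\cap Y$ and $x'\in R$. The row $x'$ differs from $x$ on $D\cap Y$ and from $y$ on $D\cap X$, and both sets are smaller than $D$.

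(b) Let an $\mathcal A$-step lead from $x$ to $y$ and an $\mathcal A'$-step from $x$ to $z$. Let $w$ be the row in which both changes are made. The changes lie on opposite sides of some statement, so the exchange rule for $y$ and $z$ gives $w\in R$ and

$$P(x)P(w)=P(y)P(z).\tag{1}$$

An $\mathcal A$-path and an $\mathcal A'$-path from $x$ therefore span a grid of rows in $R$. Multiplying (1) over its squares shows that (1) holds for all $y\in[x]_{\mathcal A}$ and $z\in[x]_{\mathcal A'}$.

Steps are reversible, so the same square lets consecutive steps of the two kinds be taken in the opposite order. Hence every row of $[x]_{\mathcal A\cup\mathcal A'}$ arises from such a pair $(y,z)$. The pair is unique because the two families change disjoint sets of elements. Summing (1) gives

$$P(x)\,P([x]_{\mathcal A\cup\mathcal A'})=P([x]_{\mathcal A})\,P([x]_{\mathcal A'}).$$

Q. E. D.

The second lemma supplies the counterexamples. It uses a sign that several parties can flip, arranged so that nonadjacent parties are never able to flip it at the same time. The exclusion device is modeled on the forks of the dining philosophers [Chandy and Misra, 1984]. Permutations act on the right.

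**Lemma 2.** Let $\Gamma$ be a finite connected graph. For each $e\in\mathcal H$, let $\Lambda_e$ be a set of vertices, and let $c_e$ be a real function on the vertices that vanishes outside $\Lambda_e$ and sums to one. Suppose that, for all $e$ and $e'$, the functions $c_e$ and $c_{e'}$ have equal sums on each component of the subgraph induced by $\Lambda_e\cup\Lambda_{e'}$.

Then there are a finite set $\Omega$, a real function $\psi$ on $\Omega$, and finitely many involutions of $\Omega$, called **moves** and each **owned** by a vertex, with these properties.

(a) The moves act transitively.

(b) If $s$ and $t$ have distinct nonadjacent owners, then $st=ts$ and $\psi(\omega)+\psi(\omega st)=\psi(\omega s)+\psi(\omega t)$ for all $\omega$.

(c) The function $\psi$ is not a sum $\sum_e\psi_e$ in which each $\psi_e$ is invariant under the moves owned by members of $\Lambda_e$.

**Proof:**

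*Construction.* Order the vertices. For each nonadjacent pair $p=(a,b)$ with $a<b$, and each simple path $a,v_1,\dots,v_r,b$, introduce a **slider** with positions $0,\dots,r$. The vertex $v_i$ owns the move that interchanges positions $i-1$ and $i$ of this slider. Here $r\ge1$. The number $n_p$ of sliders of $p$ is positive because $\Gamma$ is connected.

The vertex $a$ **holds** $p$ if all sliders of $p$ are at $0$. The vertex $b$ holds $p$ if some slider of $p$ is at its last position. A vertex is **enabled** if it holds every pair to which it belongs. Two nonadjacent vertices are never enabled together. A slider move can change whether $v$ is enabled only if its owner is adjacent to $v$.

A point of $\Omega$ is a setting of all the sliders together with a sign $\pm1$, and $\psi$ is the sign. Each vertex owns one further move, its **flip**. The flip reverses the sign if the vertex is enabled and otherwise does nothing.

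*Property (a).* The sliders can be set independently, and the first vertex is enabled when they are all at $0$.

*Property (b).* Two slider moves with distinct nonadjacent owners act on different sliders or interchange disjoint pairs of positions, and neither changes $\psi$. A slider move does not affect what the flip of a nonadjacent vertex does. Of two flips with nonadjacent owners, at least one is trivial at each setting. Property (b) follows in all three cases.

*Property (c).* Suppose that $\psi=\sum_e\psi_e$. For a setting $\sigma$, put $g_e(\sigma)=\frac12\big(\psi_e(\sigma,+1)-\psi_e(\sigma,-1)\big)$. Then

$$\sum_e g_e=1.\tag{2}$$

Each $g_e$ is invariant under the slider moves owned by members of $\Lambda_e$. It vanishes wherever a member of $\Lambda_e$ is enabled.

The functions of one slider have a basis consisting of the constant $1$ and the indicators of "position at least $i$," for $1\le i\le r$. Label the $i$th indicator with $v_i$. A **monomial** is a product of one basis function from each slider, and $S(m)$ is the set of labels in the monomial $m$. The monomials form a basis for the functions of $\sigma$. Invariance under the interchange of positions $i-1$ and $i$ means that the $i$th indicator does not occur. So $g_e$ is a combination of monomials with $S(m)\cap\Lambda_e=\emptyset$.

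For each pair $p=(a,b)$ and each vertex $v$, define a linear functional $\mu_{p,v}$ on the functions of the sliders of $p$ by its values on monomials:

- $\mu_{p,v}(1)=1$.
- $\mu_{p,v}(m)=(-1)^{n_p+1}$ if $m$ contains an indicator from every slider of $p$ and some path from $v$ to $b$ avoids $S(m)$.
- $\mu_{p,v}(m)=0$ for all other monomials.

If $m$ contains an indicator from every slider of $p$, then $S(m)$ meets every path from $a$ to $b$. Hence $\mu_{p,a}$ is evaluation at the setting with all these sliders at $0$, where $a$ holds $p$. Also

$$\mu_{p,b}=\sum_{J\ne\emptyset}(-1)^{|J|+1}\,\mathrm{ev}_J,$$

where $J$ ranges over sets of sliders of $p$, and $\mathrm{ev}_J$ evaluates with those sliders at their last positions and the others at $0$. To check this, take a monomial with indicators from the set $I$ of sliders. The right side is the sum of $(-1)^{|J|+1}$ over nonempty $J\supseteq I$. That sum is $1$ if $I$ is empty, $(-1)^{n_p+1}$ if $I$ contains every slider, and $0$ otherwise. The vertex $b$ holds $p$ at each setting used.

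Let $\mu_v$ be the tensor product of the $\mu_{p,v}$ over all pairs $p$. It has three properties:

- $\mu_v(1)=1$.
- It is a linear combination of evaluations at settings where $v$ is enabled.
- For each monomial $m$, the number $\mu_v(m)$ is constant as $v$ ranges over a component of $\Gamma-S(m)$.

Put $\nu_e=\sum_v c_e(v)\mu_v$. The first two properties give $\nu_e(1)=1$ and $\nu_e(g_e)=0$. The third, with the hypothesis on the weights, gives $\nu_e(m)=\nu_{e'}(m)$ whenever $S(m)$ misses $\Lambda_e\cup\Lambda_{e'}$. There is therefore a single linear functional $\nu$ with $\nu(m)=\nu_e(m)$ whenever $S(m)$ misses $\Lambda_e$. Applying it to (2) gives

$$1=\nu(1)=\sum_e\nu(g_e)=\sum_e\nu_e(g_e)=0,$$

a contradiction. Q. E. D.

**Proof of Theorem 2:**

*From a model to a weighting.* Suppose that a model $P$ does not factor on its support. Let $\mathcal F$ be the space of functions on $R$ of the form $\sum_e\phi_e(x_e)$. Then $\log P\notin\mathcal F$, so some linear functional $\nu$ vanishes on $\mathcal F$ and has $\nu(\log P)=1$. Set $c_e(L)=\nu(\delta_L)$ for $L\in\mathcal B_e$. Lemma 1 gives

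$$\sum_{L\in\mathcal B_e}\delta_L(x)=\log P(x)-\log P(x_e),\tag{3}$$

and normalization follows.

Let $K$ be a component of the contact graph of $e$ and $e'$, and put $\mathcal A=K\cup\mathcal B_e$. No member of $K$ touches a member of $\mathcal B_e\setminus K$, so

$$\delta_{\mathcal A}=\delta_K+\sum_{L\in\mathcal B_e\setminus K}\delta_L.$$

Subtracting (3),

$$\delta_K(x)-\sum_{L\in K\cap\mathcal B_e}\delta_L(x)=\log P(x_e)-\log P([x]_{\mathcal A}).\tag{4}$$

By Lemma 1(a), the class $[x]_{\mathcal A}$ depends only on $x_e$. The right side of (4) is thus in $\mathcal F$, and $\sum_{L\in K}c_e(L)=\nu(\delta_K)$. The same holds for $e'$, which proves balance.

*From a weighting to a model.* Suppose that a balanced weighting is given. Let $\Gamma$ have the connected sets as vertices, adjacent when they are distinct and touch. Let $\Lambda_e$ consist of those that miss $e$.

The contact graph of $e$ and $e'$ is a subgraph of the graph induced by $\Lambda_e\cup\Lambda_{e'}$, and it carries all the weight of $c_e$ and $c_{e'}$. So these functions have equal sums on each component of the induced graph, and on each component of $\Gamma$. Some component of $\Gamma$ has a nonzero sum. Discard the others, rescale the weights, and apply Lemma 2. The owners of the moves are now nonempty subsets of $U$.

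The random variables will be cosets in a finite group, as in Chan and Yeung [2002]. For a move $s$ and a set $T\subseteq U$, let $s_T$ be $s$ if the owner of $s$ is contained in $T$, and the identity otherwise. Let $\mathcal G$ be the group generated by the tuples $\hat s=(s_T)_{T\subseteq U}$. Let $\mathcal G_T$ be the subgroup generated by those whose owners are contained in $T$.

The map $\rho_T$ defined by $(\rho_Tg)_{T'}=g_{T\cap T'}$ is a homomorphism. It fixes the generators of $\mathcal G_T$ and sends the other generators to the identity. Since $\rho_T\rho_{T'}=\rho_{T\cap T'}$, it follows that

$$\mathcal G_T\cap\mathcal G_{T'}=\mathcal G_{T\cap T'}.$$

To each $g\in\mathcal G$ associate the row $x(g)$ whose value at $u$ is the coset $g\,\mathcal G_{U\setminus\{u\}}$. Then for every $T\subseteq U$,

$$x(g)\text{ and }x(h)\text{ agree outside }T\iff g^{-1}h\in\mathcal G_T.\tag{5}$$

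In particular the rows $x(g)$ are distinct. Fix $\omega_0\in\Omega$, put $\Psi(g)=\psi(\omega_0g_U)$, and give $x(g)$ probability proportional to $\exp\Psi(g)$. All other rows have probability zero.

To see that this is a model, take $I(X,Z,Y)$ in $\Sigma$ and put $A=X\setminus Y$ and $B=Y\setminus X$. Every owner that misses $Z$ lies in $A$ or in $B$, and an owner in $A$ does not touch an owner in $B$. By Lemma 2(b), the subgroups $\mathcal G_A$ and $\mathcal G_B$ commute elementwise, and so $\mathcal G_{U\setminus Z}=\mathcal G_A\mathcal G_B$.

Two rows of the support that agree on $Z$ are therefore $x(g)$ and $x(g\alpha\beta)$, with $\alpha\in\mathcal G_A$ and $\beta\in\mathcal G_B$. By (5) they agree on $X\cap Y$, and exchanging their values on $Y$ yields $x(g\beta)$ and $x(g\alpha)$. Write $\alpha$ and $\beta$ as words in the generators, and sum the identity of Lemma 2(b) over the resulting grid. This gives

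$$\Psi(g)+\Psi(g\alpha\beta)=\Psi(g\alpha)+\Psi(g\beta),$$

which is the exchange rule.

Finally, suppose that this model factors on its support. By (5), $\Psi=\sum_e\Psi_e$, where $\Psi_e$ is invariant under right multiplication by $\mathcal G_{U\setminus e}$. Let $\psi_e(\omega)$ be the average of $\Psi_e$ over the set $\{g:\omega_0g_U=\omega\}$, which is nonempty by Lemma 2(a). Right multiplication by $\hat s$ maps the set for $\omega$ bijectively onto the set for $\omega s$. So $\psi_e$ is invariant under the moves owned by members of $\Lambda_e$, and $\psi=\sum_e\psi_e$. This contradicts Lemma 2(c). Q. E. D.

The existence of a balanced weighting can be decided in polynomial time when the clusters are listed. To find the blocks of $e$, start with $U\setminus e$. Whenever a current set $D$ misses $Z$ and meets both $X$ and $Y$ for some statement, replace it by $D\setminus X$ and $D\setminus Y$, discarding empty sets. For an input graph, replace $D$ by its components in that graph. Each cluster has at most $|U|$ blocks, so the linear system has polynomial size.

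The proof is informative in either outcome. If the system is inconsistent, some rational combination of its equations reads $0=1$. The same combination of (3) and differences of (4) gives a formula for the potentials on the support, valid in every model. If the system is consistent, the model constructed is not even a limit of distributions that factor, because $\mathcal F$ is closed.

## 5. EXTENSION TO MARGINAL DISTRIBUTIONS

Node deletion produces graphs on subsets of $U$. Suppose, then, that the clusters have union $W\subseteq U$, and ask whether the marginal on $W$ factors. Blocks are still taken in $U$. A block is **hidden** if it misses $W$.

Let $P$ be a model whose marginal does not factor on its support. Choose $\nu$ vanishing on $\mathcal F$ and equal to one on the function $\log P(x_W)$. For $L\in\mathcal B_e$, set

$$c_e(L)=\nu\Big(\delta_L-\sum_{N\in\mathcal B_W,\ N\subseteq L}\delta_N\Big).$$

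Each block $N$ of $W$ lies in exactly one block of each cluster. Normalization follows from (3), applied to $e$ and to $W$. The blocks of $e$ and $e'$ that contain $N$ are equal or touch. Thus the same terms are subtracted from both sides of each balance equation, and balance follows from (4). A hidden block is itself a block of $W$, so it receives weight zero.

Conversely, suppose that a balanced weighting vanishes on hidden blocks. A hidden block of $e$ lies inside a block of $e'$, and it touches no other block of either cluster. It is therefore a leaf or an isolated vertex of their contact graph, and removing it splits no component. The construction in Theorem 2 can thus be carried out using only the connected sets that meet $W$ as vertices of $\Gamma$. Then $\mathcal G_{U\setminus W}$ is trivial, so (5) gives $P(x_W)=P(x)$ on the support. The marginal does not factor on its support.

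Closedness of the marginal support is an embedded join dependency, and its implication by $\Sigma$ is decidable. A failure is witnessed by one row for each cluster. Restricting every element to the values in those rows preserves both the exchange rule and the failure, so it suffices to examine supports with at most $|\mathcal H|$ values per element. This establishes the general form of the test.

**Theorem 3.** Let $\Sigma$ be saturated over $U$, and let the clusters have union $W\subseteq U$. The marginal on $W$ of every model factors on its support if and only if no balanced weighting vanishes on all hidden blocks. It is decidable whether every such marginal factors.

## 6. EXAMPLES

The examples use one simple kind of model. If every two distinct rows of a set differ on a connected set of elements, then each exchange returns the same two rows, and the uniform distribution on the set is a model. In particular, one may copy a fair bit to all elements of a connected set and hold the other elements constant.

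### 6.1 A GRAPH THAT CANNOT BE DRAWN

Take the MUG on $\{1,2,3,4\}$ with three graphs: the star centered at $1$, the star centered at $3$, and the complete graph without the arc $1$–$3$. The connected sets are the singletons, $\{1,2,3\}$, $\{1,3,4\}$ and $U$. Let the clusters be the arcs of the cycle $1$–$2$–$3$–$4$–$1$.

All blocks are singletons, and distinct singletons do not touch. Comparing a block $\{v\}$ with a cluster that contains $v$ shows that its weight is zero. There is no balanced weighting.

Now let $x$ have positive marginal probability on all four arcs. The first star combines $\{1,2\}$ and $\{1,4\}$ to give positive probability on $\{1,2,4\}$. The second star does the same for $\{2,3,4\}$. The third graph then gives $P(x)>0$. By Theorem 2, every model factors over the cycle.

Yet the cycle is not drawable. In a causal list each $Z_i$ would have at most one member, so all models would satisfy the separations of one spanning forest of the cycle. One of $\{1,2,3\}$ and $\{1,3,4\}$ is disconnected in that forest. Copying a bit to that set gives a model that violates a separation.

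### 6.2 CYCLES AND BOUNDARIES

Write $[i,j]=-[j,i]$ for an oriented pair of nodes. The **boundary** of a triangle is $[i,j]+[j,k]+[k,i]$.

**Theorem 4.** Let $\Sigma$ consist of the saturated separations of the cycle on $U=\mathbb Z_n$, with $n\ge3$, and let the clusters cover $U$. Every model factors on its support if and only if $z=\sum_i[i,i+1]$ is a real linear combination of boundaries of triangles, each contained in a cluster.

**Proof:**

By linear duality, $z$ is not such a combination exactly when some antisymmetric function $\theta(i,j)$ sums to zero around each of these triangles and to one around the cycle. Adding differences $h(j)-h(i)$, we may assume that $\theta(i,i+1)=1/n$.

Let $d(i,j)$ be the clockwise distance from $i$ to $j$, and put $\gamma(i,j)=d(i,j)/n-\theta(i,j)$. The conditions become

$$\gamma(i,i+1)=0,\qquad \gamma(i,j)+\gamma(j,i)=1,\qquad \gamma(i,k)=\gamma(i,j)+\gamma(j,k),$$

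the last for $i,j,k$ in clockwise order within a cluster. By Theorem 2, it suffices to show that such a $\gamma$ exists exactly when a balanced weighting does.

The blocks of a cluster with at least two nodes are the nonempty open intervals between its consecutive members. A smaller cluster has just one block. The components of the contact graph of $e$ and $e'$ correspond to the components of the cycle with $e\cap e'$ removed.

Given $\gamma$, assign weight $\gamma(i,j)$ to the block running from $i$ to $j$, and weight one to the block of a cluster with fewer than two nodes. The three conditions give normalization. A component running from $i$ to $j$, with $i,j$ distinct members of $e\cap e'$, has weight $\gamma(i,j)$ for both clusters. If $|e\cap e'|\le1$, there is only one component. So the weighting is balanced.

Given a balanced weighting, and distinct $i,j$ in a cluster $e$, let $\gamma(i,j)$ be the total weight of the blocks of $e$ in the clockwise interval from $i$ to $j$. Balance makes this independent of $e$, and the three conditions hold. For pairs in no cluster, choose any values that satisfy the first two conditions. Q. E. D.

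Take $n=12$. Form $G$ from the cycle by adding these arcs:

- $11$–$1$ and $5$–$7$;
- arcs from $6$ to each of $9,10,11,1,2,3$;
- arcs from $0$ to each of $3,4,5,7,8,9$.

Let $A=\{9,10,11,0,1,2,3\}$ and $B=\{3,4,\dots,9\}$.

The chase succeeds for the cliques of $G$. Node deletion reduces the input cycle to an eight-node cycle on $A\cup\{6\}$, and $G$ triangulates that cycle. The marginal on $A\cup\{6\}$ therefore factors over triangles of $G$. The same holds for $B\cup\{0\}$. A row with positive probability on every clique thus has positive probability on $A$ and on $B$. Since $\{3,9\}$ separates the rest of $A$ from the rest of $B$ in the cycle, the row is in the support.

Nevertheless $G$ need not carry potentials. The only triangle of $G$ containing the arc $2$–$3$ is $\{2,3,6\}$, and it is also the only triangle containing $3$–$6$. A combination of boundaries equal to $z$ would have to use this triangle, and the arc $3$–$6$ could not cancel. By Theorem 4, some model does not factor over $G$. **Thus the database implication holds while the probabilistic implication fails.**

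Now add the arc $0$–$6$ to obtain $G'$. The two triangulated eight-node cycles sum to

$$z+[0,3]+[3,6]+[6,9]+[9,0].$$

The last four terms are the sum of the boundaries of the new triangles $\{0,3,6\}$ and $\{0,6,9\}$. So every model factors over $G'$. Explicitly, on the support,

$$P(x)=\frac{P(x_{A\cup\{6\}})\,P(x_{B\cup\{0\}})\,P(x_{\{0,6\}})}{P(x_{\{0,3,6\}})\,P(x_{\{0,6,9\}})}.$$

The graph $G'$ is not drawable, and in particular it contains no triangulation of the cycle. To see this, consider a causal list and a node $v_i$ with $i\ge3$. Its nearest predecessor in each direction around the cycle must belong to $Z_i$, as copying a bit along the stretch between them shows. These two predecessors must then be adjacent in $G'$. Working backward, the last two nodes must be $0$ and $6$. The other ten nodes induce a chordless cycle, so there is no choice for $v_{10}$.

### 6.3 THE CHASE IS ALSO NEEDED

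Let $U$ be the cells of a $3\times4$ array, with three horizontal and four vertical lines. The input graph joins two cells when they share no line. The clusters are the complements of the seven lines, so their blocks are single cells.

The cell where two lines cross is isolated in the corresponding contact graph. It therefore has the same weight for both lines. Summing over all cells gives $3=4$, so there is no balanced weighting, and every model factors on its support.

Now take the seven zero-one rows that indicate the lines. Any two differ on a connected set, so their uniform distribution is a model. The all-zero row has positive marginal probability on every cluster, but it is not in the support. This model does not factor.

### 6.4 CHORDAL GRAPHS AND JOIN TREES

Suppose that a family of connected sets touch pairwise and that every cluster misses one of them. The members missed by a cluster lie in a single block. Giving that block weight one defines a balanced weighting.

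For a nonchordal input graph, take the paths obtained from a chordless cycle of length at least four by removing two adjacent nodes. They touch pairwise, and every clique misses one. This recovers the known fact that such a graph does not force potentials on itself.

Seymour and Thomas [1993] proved that a graph of treewidth $k$ has a family of pairwise touching connected sets such that every set of at most $k$ nodes misses a member. For a single input graph with $k\ge1$, every forced factorization therefore has a cluster of at least $k+1$ elements. The additional graphs found by Theorem 2 may avoid every triangulation, but their largest cliques are no smaller than the largest node of the best join tree.

## 7. CONCLUSIONS

For saturated input, node deletion and graph combination find every implied independence statement, but they do not find every graph that must carry potentials. Those graphs are recognized by two tests. The chase governs the zeros, and the absence of a balanced weighting governs the positive probabilities. The second test takes polynomial time in the input and the list of clusters, and it yields either a formula for the potentials on the support or a finite counterexample.

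The results concern variables whose finite domains are unrestricted, and the counterexamples constructed here are very large. With a prescribed number of values, further factorizations may be forced. Input graphs on different node sets, and inputs that are themselves assumed to carry potentials, have not been treated.
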